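# The Limits of Arm-Wise Randomization in Combinatorial Linear Semi-Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Takemura and Ito introduced *arm-wise randomization* so that a combinatorial linear semi-bandit algorithm can explore many clusters of arms in one round. Their algorithms are *pointwise*: each of the $N$ arms is scored from its own feature vector, and the best $k$ arms are played. We determine how far such algorithms can be improved. In dimension $d$, the known regret bound $\tilde O(d\sqrt{kT}+dk)$ is dominated by the term $dk$ when $k$ exceeds the horizon $T$. We show that for $N\ge 5dk^2$, neither arm-wise nor round-wise randomization alone can reduce this term. A combination of the two can, by an amount that is a step function of $\log_k N$. For every integer $\ell\ge2$ and $N\ge 8d^{1/\ell}k^\ell$, every pointwise algorithm suffers regret $\Omega(k\min\{T,d^{1-1/\ell}\})$ on clustered instances. For $k\ge d$, an unrestricted algorithm loses at most $k$ on these instances. Conversely, if $N$ is somewhat below $k^{\ell+1}$, a pointwise algorithm attains $\tilde O(d\sqrt{kT}+kd^{1-1/\ell})$ for arbitrary, adaptively chosen feature vectors.

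## I. Introduction

In the combinatorial linear semi-bandit (CLS) problem, a learner repeatedly selects $k$ of $N$ arms whose mean rewards are linear in their $d$-dimensional features [1], [2]. In applications such as promotion campaigns, $k$ is large and the number $T$ of rounds is small. Performance then depends mainly on how many rounds are wasted before good arms are found.

Takemura and Ito [3] identified one cause of wasted rounds. When the arms form large clusters, C²UCB and ordinary Thompson sampling (TS) spend a whole round on a single cluster. Their remedy is to perturb the score of each arm independently, which gives the perturbed C²UCB (PC²UCB) and arm-wise TS. These algorithms do well in experiments, but their regret bounds are no better than that of C²UCB. The latter was later sharpened to $\tilde O(d\sqrt{kT}+dk)$ [4]. Its *burn-in term* $dk$ amounts to $d$ wasted rounds.

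The remedy preserves a useful property, noted in [3]: the score of an arm does not depend on the features of the other arms. We call algorithms with this property *pointwise*. We ask how much of the burn-in can be removed by any pointwise algorithm, with any form of randomization.

Our contributions are two-fold. First, we prove lower bounds for clustered cases. If $N\ge5dk^2$, independent perturbations waste $\Omega(d)$ rounds, whatever their distribution. This covers PC²UCB and arm-wise TS under every tuning. If $N$ is somewhat above $k^\ell$, every pointwise algorithm wastes $\Omega(d^{1-1/\ell})$ rounds, even with arbitrarily correlated scores.

Second, we show that the exponent $1-1/\ell$ is attained, without any cluster assumption, as long as $N$ is somewhat below $k^{\ell+1}$. The algorithm combines round-wise and arm-wise randomization at $\ell+1$ different rates. Table I summarizes the results.

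**Table I.** Minimax regret for $N=\lceil k^\alpha\rceil$, non-integer $\alpha>2$, $k\ge d^{C(\alpha)}$ and $d\le T\le k/d$ (Corollary 1).

| Class of algorithms | Examples | Minimax regret |
|---|---|---|
| Purely round-wise | C²UCB, round-wise TS | $\tilde\Theta(kd)$ |
| Purely arm-wise | PC²UCB, arm-wise TS | $\tilde\Theta(kd)$ |
| All pointwise | Algorithm 1 | $\tilde\Theta(kd^{1-1/\lfloor\alpha\rfloor})$ |

## II. Related Work

Qin, Chen, and Zhu [1] proposed C²UCB, and Wen *et al.* [2] proposed CombLinUCB and CombLinTS. Takemura and Ito [3] observed that these algorithms explore one cluster per round. The round-wise part of our Theorem 2 only formalizes that observation.

The closest regret bounds are those of Takemura *et al.* [4]. They proved the upper bound $\tilde O(d\sqrt{kT}+dk)$ and a matching lower bound when only the mean rewards are normalized. Their $\Omega(dk)$ instance has features of norm $\sqrt d$. Under the unit-norm assumptions of [3] and of this paper, it yields $\Omega(k\sqrt d)$.

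The same gap between $k\sqrt d$ and $kd$ appears in the bounds of Han *et al.* [5] for batched contextual bandits. Chan *et al.* [6] obtained a burn-in $\tilde O(kd)$ for parallel bandits with arbitrary contexts. To our knowledge, no lower bound above $k\sqrt d$ and no upper bound below $kd$ was known for the burn-in of the class of pointwise algorithms. Ruan *et al.* [7] studied policies that are fixed before a batch of i.i.d. contexts arrives, and Yu and Oh [8] discussed the cost of this restriction. In that model, different contexts do not compete for slots.

Our algorithm borrows several ideas. Giving extra weight to optimistic hypotheses comes from the feel-good TS of Zhang [9]. A narrow Gaussian prior is standard in PAC-Bayes margin bounds [10]. Subsampling at geometrically spaced rates is standard for data streams [11]. Lemma 7 is a sample compression argument in the sense of Littlestone and Warmuth [12]. The determinant arguments follow Abbasi-Yadkori *et al.* [13], and the regret decomposition is adapted from [3].

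## III. Combinatorial Linear Semi-Bandit

### A. Problem Setting

In round $t\in[T]$, arm $i\in[N]$ has a feature vector $x_t(i)\in\mathbb R^d$ and a mean reward $\mu_t(i)={\theta^*}^\top x_t(i)$, where $\theta^*$ is unknown and $d\ge2$. The learner chooses any set $I_t$ of $k$ arms and observes their rewards $r_t(i)$. This is the constraint used for clustered cases in [3]. For a function $h$ on arms, we write $h(I)=\sum_{i\in I}h(i)$. With $I_t^*$ an optimal $k$-set, the regret is
$$R(T)=\sum_{t\in[T]}\big(\mu_t(I_t^*)-\mu_t(I_t)\big).$$

**Definition 1.** An algorithm is *pointwise* if it proceeds as follows in every round. Before seeing the current features, it draws functions $f_{t,1},\dots,f_{t,N}:\mathbb R^d\to\mathbb R$. It then plays the $k$ arms with the largest scores $\hat r_t(i)=f_{t,i}(x_t(i))$, with ties going to smaller indices. The joint law of the functions is arbitrary. It may depend on the whole past, including the features of unchosen arms.

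The algorithm is *purely round-wise* if $f_{t,1}=\dots=f_{t,N}$. It is *purely arm-wise* if the functions are i.i.d. from a law determined by the observed history.

C²UCB and CombLinUCB belong to both subclasses. CombLinTS and round-wise TS are purely round-wise. PC²UCB and arm-wise TS are purely arm-wise.

### B. Assumptions on Rewards and Features

We assume $\|\theta^*\|_2\le1$ and $\|x_t(i)\|_2\le1$. Given everything up to the choice of $I_t$, the noises $r_t(i)-\mu_t(i)$ are independent and 1-sub-Gaussian. The features of round $t$ may depend on earlier rounds, but not on the random draws that the algorithm makes in round $t$.

## IV. Motivating Examples

Our lower bounds use the orthogonal clusters from the experiments of [3], with sizes that vary between rounds.

**Definition 2.** An instance is *clustered* if the following hold.

- The rewards are noiseless, and $\theta^*$ is one of the standard basis vectors $e_1,\dots,e_d$.
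- Every feature vector is $0$ or a standard basis vector.
- In every round, each *cluster* $\{i:x_t(i)=e_c\}$, $c\in[d]$, has at least $k$ arms.

For $k\ge d$, an unrestricted learner has regret at most $k$ on such an instance: it tries every cluster in the first round and then plays the best one. The next two examples explain informally why pointwise algorithms cannot do this.

### A. One Giant Cluster

Suppose that one unexplored cluster has far more than $dk^2$ arms and the others have $k$. Under identically distributed perturbations, the giant cluster takes all $k$ slots, simply because it draws more scores. The round reveals one cluster.

Shared randomness helps. The algorithm can select $\sqrt d$ clusters at random, give low scores to all others, and perturb arm-wise within the selection. It then usually avoids the giant and explores about $\sqrt d$ clusters.

### B. A Hierarchy of Giant Clusters

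The environment can respond with $\sqrt d$ giants. A much larger selection then contains a giant and explores only giants, while a smaller selection contains few clusters. Either way, about $\sqrt d$ clusters are explored at best. With $\ell$ sizes $k,k^2,\dots,k^\ell$, each $d^{1/\ell}$ times rarer than the previous one, the limit becomes $d^{1/\ell}$ clusters per round.

## V. Proposed Algorithm

General features offer no clusters to select. Our algorithm selects hypotheses $\theta$ instead, and treats the arms on which a hypothesis predicts a surprisingly high reward as a cluster. At level $j$, it draws about $m^j$ hypotheses, which are shared by all arms. Each of them promotes each of its arms independently with probability $L^{-j}$. For a large cluster of any size, one level then promotes enough arms to test the hypothesis, but too few to crowd out other tests.

**Parameters.** Fix an integer $\ell\ge2$. Logarithms are natural unless a base is shown. Let
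$$\Lambda=\log(4dNT),\qquad \beta=1+\sqrt{d\log(kT(1+kT))},\qquad \Gamma=d\log_2(1+k^2T),$$
$$T_0=d\beta^2\Gamma,\qquad n_0=\lceil4d^2\beta^2(1+\Gamma)\rceil,$$
$$k_0=\lfloor k/d^4\rfloor,\qquad k_1=\frac{k_0}{100\cdot2^\ell d+\log(24T)},\qquad L=\frac{k_1}{2n_0}.$$
Let $\varepsilon=d^{-1/2}$. The set of *scales* is $\mathcal D=\{\varepsilon,2\varepsilon,4\varepsilon,\dots\}\cap(0,1]$, and $M=|\mathcal D|+1$. For a scale $\Delta$, let
$$m=2(d\Delta^2)^{1/\ell}\ge2,\qquad \gamma=\frac1{640Mm^{\ell-1}},\qquad \gamma'=\frac1{MT_0}.$$

**Base scores.** Let
$$V_t=I+\sum_{s\le t}\sum_{i\in I_s}x_s(i)x_s(i)^\top,\qquad \hat\theta_{t+1}=V_t^{-1}\sum_{s\le t}\sum_{i\in I_s}r_s(i)x_s(i),$$
and let $\sigma_t(x)=2\beta\|x\|_{V_t^{-1}}$. Set $u_1=0$. Let $u_{t+1}$ be the Euclidean projection of $u_t$ onto $\{\theta:\|\theta\|_2\le1,\ \|\theta-\hat\theta_{t+1}\|_{V_t}\le\beta\}$, or $u_t$ if this set is empty. The *base score* is
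$$g_t(i)=u_t^\top x_t(i)+\min\{\sigma_{t-1}(x_t(i)),4\varepsilon\}\in[-1,4].$$

Let $J_t$ and $\bar J_t$ be the top $k$ and the top $k-k_0$ arms by base score, with ties going to smaller indices. Let $\tau_t\le\bar\tau_t$ be the smallest base scores in these two sets. Arms outside $\bar J_t$ are *outsiders*. Arm $i$ is *wide* if $\sigma_{t-1}(x_t(i))>4\varepsilon$. At the end of the round, it is *resolved* if $\sigma_t(x_t(i))\le\varepsilon$, whether or not it was chosen.

**Hypotheses.** Fix a scale $\Delta$. A vector $\theta\in\mathbb R^d$ *disputes* arm $i$ if the arm is wide and $(\theta-u_t)^\top x_t(i)>3\Delta$. The *bin* of the arm is $\lceil g_t(i)/\Delta\rceil$. A *cell* is a pair $(b,j)$ of a possible bin and a level $j\in\{0,\dots,\ell\}$. Its score is
$$s(b,j)=\Big(b+8+\frac j{\ell+1}\Big)\Delta .$$
Distinct cells have distinct scores, and $8\Delta\le s(b,j)-g_t(i)\le10\Delta$ for every arm $i$ in bin $b$. We define three sets of hypotheses:
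$$\begin{aligned}
A_t&=\{\theta:\theta\text{ disputes at least }10k_1\text{ outsiders with }g_t(i)>\bar\tau_t-8\Delta\},\\
A'_t&=\{\theta:\theta\text{ disputes some arm with }g_t(i)>\tau_t-8\Delta\},\\
Z_t&=\{\theta:(\theta-u_{t+1})^\top x_t(i)>2\Delta\text{ for some resolved arm }i\}.
\end{aligned}$$
Each scale has its own finite measure $W_t$ on $\mathbb R^d$, with normalization $\nu_t$.

**Algorithm 1 (Layered randomization).** For each scale $\Delta$, set $W_1=\mathcal N(0,\frac{\Delta^2}{2\Lambda}I)$. For $t=1,\dots,T$:

1. Draw $\Delta_t$ uniformly from $\mathcal D\cup\{0\}$. If $\Delta_t=0$, play $J_t$ and go to step 5. Otherwise, use the scale $\Delta_t$ in steps 2–4.
2. *(Round-wise.)* Independently for each cell $(b,j)$, draw a Poisson process of hypotheses with intensity $m^j\nu_t$. Call its points *samples*.
3. *(Arm-wise.)* For each sample in cell $(b,j)$ and each $i\in[N]$, toss an independent coin with success probability $L^{-j}$. The sample *flags* arm $i$ if the coin succeeds, the arm lies in bin $b$, and the sample disputes it.
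4. Give an unflagged arm the score $g_t(i)$. Give a flagged arm the largest score of a cell from which it is flagged. Play the top $k$ arms.
5. Observe the rewards and compute $V_t$ and $u_{t+1}$. For every scale, set
$$dW_{t+1}=\mathbf 1_{Z_t^c}\,\big(1+\gamma\mathbf 1_{A_t}+\gamma'\mathbf 1_{A'_t}\big)\,dW_t.$$
If this measure is zero, reset it to $W_1$.

All random draws can be made before the features arrive, and the score of arm $i$ then depends only on $x_t(i)$. Hence Algorithm 1 is pointwise.

## VI. Regret Analysis

The notation $\tilde O$ hides powers of $\Lambda$ and factors that depend only on $\ell$. The proofs are in the Appendix. We begin with the lower bounds.

**Theorem 1 (Lower bound for all pointwise algorithms).** Let $\ell\ge2$ be an integer, $k\ge2d^{1/\ell}$ and $N\ge8d^{1/\ell}k^\ell$. Every pointwise algorithm has a clustered instance on which
$$\mathbb E[R(T)]\ge\frac k2\min\Big\{T,\Big\lfloor\frac{d^{1-1/\ell}}{12}\Big\rfloor\Big\}.$$
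The feature lists $(x_t(i))_{i\in[N]}$ are i.i.d. over rounds, from a law that depends on neither the algorithm nor $\theta^*$.

**Theorem 2 (Lower bound for one kind of randomization).** Suppose that the algorithm is purely round-wise and $N\ge dk$, or purely arm-wise and $N\ge5dk^2$. Then it has a clustered instance on which
$$\mathbb E[R(T)]\ge\frac k2\min\{T,\lfloor d/6\rfloor\}.$$
In the arm-wise case, the features are chosen adaptively.

For Algorithm 1 and C²UCB, we have the following upper bounds.

**Theorem 3 (Regret bound for layered randomization).** For each integer $\ell\ge2$ there is a constant $C_\ell$ with the following property. If
$$N\le\Big(\frac{k}{C_\ell\,d^9\Lambda^3}\Big)^{\ell+1},$$
then on every instance of Section III, Algorithm 1 satisfies
$$\mathbb E[R(T)]=\tilde O\big(d\sqrt{kT}+kd^{1-1/\ell}\big).$$

**Theorem 4 (Theorem 3 in Takemura *et al.* [4], specialized).** On every instance of Section III, suitably tuned C²UCB satisfies $\mathbb E[R(T)]=\tilde O(d\sqrt{kT}+dk)$.

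**Corollary 1 (Minimax regret).** For each non-integer $\alpha>2$ there is a constant $C(\alpha)$ such that Table I holds whenever $N=\lceil k^\alpha\rceil$, $d\ge144$, $k\ge d^{C(\alpha)}$ and $d\le T\le k/d$.

*Proof.* Take $\ell=\lfloor\alpha\rfloor$. We have $\ell<\alpha<\ell+1$ and $\Lambda=O(\alpha\log k)$, so the conditions of Theorems 1–3 hold for large $C(\alpha)$. Since $d\sqrt{kT}\le k\sqrt d$, the burn-in terms dominate in Theorems 3 and 4. ∎

Taking $\ell=\lceil\log_2d\rceil$ in Theorem 1 gives $\Omega(k\min\{T,d\})$ with $\log N=O(\log d\,\log k)$. Thus, among bounds that are polylogarithmic in $N$ for all $N$, as those of [3] are, no pointwise algorithm improves the burn-in of C²UCB by more than logarithmic factors.

The hard instances need very unequal cluster sizes that change over time, so they do not conflict with the experiments in [3]. Algorithm 1 serves to show that the lower bound is tight. We make no claim about its running time and have not optimized the power $d^9$. Our bounds leave open the transitions where $N$ is within a factor $\mathrm{poly}(d,\Lambda)$ of an integer power of $k$.

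## References

[1] L. Qin, S. Chen, and X. Zhu, "Contextual combinatorial bandit and its application on diversified online recommendation," *SDM*, 2014.

[2] Z. Wen, B. Kveton, and A. Ashkan, "Efficient learning in large-scale combinatorial semi-bandits," *ICML*, 2015.

[3] K. Takemura and S. Ito, "An arm-wise randomization approach to combinatorial linear semi-bandits," *ICDM*, 2019. arXiv:1909.02251.

[4] K. Takemura, S. Ito, D. Hatano, H. Sumita, T. Fukunaga, N. Kakimura, and K. Kawarabayashi, "Near-optimal regret bounds for contextual combinatorial semi-bandits with linear payoff functions," *AAAI*, 2021. arXiv:2101.07957.

[5] Y. Han *et al.*, "Sequential batch learning in finite-action linear contextual bandits," arXiv:2004.06321.

[6] J. Chan, A. Pacchiano, N. Tripuraneni, Y. S. Song, P. Bartlett, and M. I. Jordan, "Parallelizing contextual bandits," arXiv:2105.10590.

[7] Y. Ruan, J. Yang, and Y. Zhou, "Linear bandits with limited adaptivity and learning distributional optimal design," *STOC*, 2021.

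[8] S. Yu and M. Oh, "Practical and optimal algorithm for linear contextual bandits with rare parameter updates," *ICML*, 2026. arXiv:2606.00984.

[9] T. Zhang, "Feel-good Thompson sampling for contextual bandits and reinforcement learning," *SIAM J. Math. Data Sci.*, 2022.

[10] J. Langford and J. Shawe-Taylor, "PAC-Bayes & margins," *NIPS*, 2002.

[11] P. Indyk and D. Woodruff, "Optimal approximations of the frequency moments of data streams," *STOC*, 2005.

[12] N. Littlestone and M. Warmuth, "Relating data compression and learnability," technical report, 1986.

[13] Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári, "Improved algorithms for linear stochastic bandits," *NIPS*, 2011.

[14] G. Last and M. Penrose, *Lectures on the Poisson Process*. Cambridge University Press, 2017.

## Appendix

### A. Preliminary

#### 1) Definitions

For Algorithm 1, we write $R(T)=R^{opt}+R^{alg}+R^{est}$, where
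$$\begin{aligned}
R^{opt}&=\sum_t\big(\mu_t(I_t^*)-g_t(J_t)\big),\\
R^{alg}&=\sum_t\big(g_t(J_t)-g_t(I_t)\big),\\
R^{est}&=\sum_t\big(g_t(I_t)-\mu_t(I_t)\big).
\end{aligned}$$
Let $\mathrm{err}_t(I)=\sum_{i\in I}|g_t(i)-\mu_t(i)|$.

Let $\mathbb E_t$ denote expectation given the earlier rounds and the features of round $t$. Let $\mathbb E_t^\Delta$ also condition on $\Delta_t=\Delta$. For every nonnegative $Y$ and $\Delta\in\mathcal D\cup\{0\}$,
$$\mathbb E_t^\Delta[Y]\le M\,\mathbb E_t[Y].\tag{1}$$

#### 2) Known Results

**Lemma 1 (Theorem 2 in [13]).** The event $\mathcal E=\{\|\hat\theta_{t+1}-\theta^*\|_{V_t}\le\beta\text{ for all }t\le T\}$ has probability at least $1-1/(kT)$.

**Lemma 2 (Mecke equation; Theorem 4.1 in [14]).** Let $\xi$ be a Poisson process with finite intensity measure $\lambda$. For measurable $F\ge0$,
$$\mathbb E\sum_{p\in\xi}F(p,\xi)=\int\mathbb E\,F(p,\xi+\delta_p)\,\lambda(dp).$$

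We also use two basic facts. Independent marking of a Poisson process gives a Poisson process, and its restrictions to disjoint sets are independent.

### B. Proofs of Theorems 1 and 2

Let $H_t$ be the set of clusters from which an arm is chosen in round $t$.

**Lemma 3.** Fix a rule that generates clustered features from the observed history and independent randomness. Suppose that $\mathbb E|H_t|\le h$ for all $t$ when all rewards are zero. Then for some $\theta^*=e_c$, we have $\mathbb E[R(T)]\ge\frac k2\min\{T,\lfloor d/(2h)\rfloor\}$.

*Proof.* Let $t_0=\min\{T,\lfloor d/(2h)\rfloor\}$. With zero rewards, $\mathbb E|H_1\cup\dots\cup H_{t_0}|\le d/2$. Hence some cluster $c$ is avoided in all these rounds with probability at least $1/2$. On this event, the run with $\theta^*=e_c$ and the same random draws is identical up to round $t_0$. It loses $k$ in each of these rounds. ∎

#### 1) Proof of Theorem 1

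*The instance.* Put $q=d^{1/\ell}$, and let $\pi_j\propto q^{1-j}$ be a probability distribution on $[\ell]$. Then $\pi_j\le q^{1-j}$ and $\pi_j=q\pi_{j+1}$. Let $P$ be the law of $\mathbf j=(j_1,\dots,j_d)$ with i.i.d. coordinates from $\pi$.

Cluster $c$ receives $k^{j_c}$ arms, so there are $n(\mathbf j)=\sum_ck^{j_c}$ nonzero arms. Whenever $n(\mathbf j)\le N$, we place them in $[N]$ by a uniformly random injection and fill the other positions with zero vectors. Since $k\ge2q$,
$$\mathbb E_P[n(\mathbf j)]\le d\sum_{j=1}^\ell q^{1-j}k^j\le2qk^\ell\le N/4.$$
Thus $F=\{\mathbf j:n(\mathbf j)\le N/2\}$ satisfies $P(F)\ge1/2$. In each round, we independently draw $\mathbf j$ from $P(\cdot\mid F)$ and place the arms as above.

*Enlarging one cluster.* Fix the functions $f_{t,1},\dots,f_{t,N}$, which are independent of this draw. Rank only the nonzero arms. Let $p_c(\mathbf j)$ be the probability that cluster $c$ has an arm among the top $k$. Let $y_c(\mathbf j)$ be the expected number of its arms among the top $2k$.

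Let $\mathbf j\in F$ and $j_c<\ell$. Then $n(\mathbf j+e_c)\le N/2+k^\ell\le N$, and we claim that
$$y_c(\mathbf j+e_c)\ge k\,p_c(\mathbf j).\tag{2}$$

To see this, place the other clusters first; their placement has the same law in both configurations. Call a free position *good* if an arm with feature $e_c$ placed there would be outranked by fewer than $k$ arms of the other clusters. Cluster $c$ has an arm among the top $k$ exactly when it occupies a good position.

Under $\mathbf j+e_c$, split cluster $c$ in advance into $k$ groups of size $k^{j_c}$. Each group occupies a uniformly random set of free positions, so it contains a good position with probability $p_c(\mathbf j)$. Suppose that $r\le k$ groups do. Then the best $r$ arms of the cluster are in good positions, and each is outranked by at most $(k-1)+(r-1)$ arms. All $r$ are therefore among the top $2k$. Taking expectations proves (2).

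*Counting.* We have $P(\mathbf j)=qP(\mathbf j+e_c)$, and $\sum_cy_c(\mathbf j')\le2k$ for every $\mathbf j'$. By (2),
$$\sum_c\sum_{\mathbf j\in F:\,j_c<\ell}P(\mathbf j)\,p_c(\mathbf j)\le\frac qk\sum_{\mathbf j':\,n(\mathbf j')\le N}P(\mathbf j')\sum_cy_c(\mathbf j')\le2q.$$
The terms with $j_c=\ell$ contribute at most $d\pi_\ell\le q$. A chosen nonzero arm is among the top $k$ nonzero arms, so $\mathbb E|H_t|\le3q/P(F)\le6q$. Lemma 3 with $h=6q$ completes the proof. ∎

#### 2) Proof of Theorem 2

By Lemma 3, it suffices to ensure $\mathbb E|H_t|\le3$. Unused positions receive zero vectors.

For a purely round-wise algorithm, give each cluster $k$ consecutive indices. All arms of one cluster then outrank all other nonzero arms, so $|H_t|\le1$.

For a purely arm-wise algorithm, the history determines the common law of the functions $f_{t,i}$. For $f$ with this law, choose quantiles $z_c$ such that
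$$\Pr(f(e_c)>z_c)\le\frac1{dk}\le\Pr(f(e_c)\ge z_c).$$
Let $c_0$ maximize $z_c$, and put $z=z_{c_0}$. Give cluster $c_0$ the first $4dk^2$ indices, and give every other cluster $k$ arms.

The number of arms of $c_0$ with score at least $z$ is binomial with mean at least $4k$. By the Chernoff bound, it is at least $k$ except with probability $e^{-k}$. When it is at least $k$, every chosen arm of another cluster has score strictly above $z$. The expected number of such arms is at most $1$. Hence $\mathbb E|H_t|\le1+1+ke^{-k}\le3$. ∎

### C. Lemmas for the Base Scores

From here on, we consider Algorithm 1 under the condition of Theorem 3. We have $\beta^2,\Gamma=O(d\Lambda)$ and $n_0=O(d^4\Lambda^2)$. The condition implies $k\ge C_\ell d^9\Lambda^3$. For large $C_\ell$, we therefore have $L\ge2k/(C_\ell d^9\Lambda^3)\ge2$. It follows that
$$8\le n_0\le k_1\le k_0/160,\qquad k_0<k,\qquad N<k_1L^\ell.$$

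**Lemma 4.** A wide arm is chosen in at most $T_0$ rounds. Moreover, the following hold on $\mathcal E$.

(a) $|(u_t-\theta^*)^\top x|\le\sigma_{t-1}(x)$ for all $x$ and all $t\le T+1$.

(b) $\sum_t\|u_{t+1}-u_t\|_2^2\le1$.

(c) $\sum_t\mathrm{err}_t(I_t)=\tilde O(d\sqrt{kT}+k\sqrt d)$.

*Proof.* We have $\log\det V_T\le\log_2\det V_T\le\Gamma$. Choosing a wide arm increases $\log\det V_t$ by at least $\log(1+4/(d\beta^2))\ge1/(d\beta^2)$. This gives the first claim.

On $\mathcal E$, every set onto which we project contains $\theta^*$. Hence $\|u_t-\theta^*\|_{V_{t-1}}\le2\beta$, which gives (a). The projection inequality
$$\|u_{t+1}-u_t\|_2^2\le\|u_t-\theta^*\|_2^2-\|u_{t+1}-\theta^*\|_2^2$$
gives (b).

For (c), first suppose that $\det V_t\le2\det V_{t-1}$. Then $V_t\preceq2V_{t-1}$, so
$$|g_t(i)-\mu_t(i)|\le2\sigma_{t-1}(x_t(i))\le3\sigma_t(x_t(i)).$$
There are at most $\Gamma$ other rounds. In those, (a) applied to $u_{t+1}$ gives
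$$|g_t(i)-\mu_t(i)|\le4\varepsilon+\|u_{t+1}-u_t\|_2+\sigma_t(x_t(i)).$$
Finally,
$$\sum_{i\in I_t}\|x_t(i)\|^2_{V_t^{-1}}=\operatorname{tr}(I-V_t^{-1}V_{t-1})\le\min\Big\{d,\ \log\frac{\det V_t}{\det V_{t-1}}\Big\}.\tag{3}$$
By (b), (3) and the Cauchy–Schwarz inequality,
$$\sum_t\mathrm{err}_t(I_t)\le6\beta\sqrt{kT\Gamma}+k\big(4\varepsilon\Gamma+\sqrt\Gamma\big).\qquad∎$$

### D. Lemmas for One Round

Fix a round $t$ and a scale $\Delta$. A cell is *live* if its bin contains an outsider and its score is at least $\bar\tau_t$. The bin of a live cell lies in $(\bar\tau_t/\Delta-9,\ \bar\tau_t/\Delta+1)$. So at most ten bins have live cells, and the total intensity of the live cells is at most $20m^\ell$.

Let $n_b(\theta)$ be the number of outsiders in bin $b$ that $\theta$ disputes. The *class* of $\theta$ in bin $b$ is the least $j\ge0$ with $n_b(\theta)<k_1L^j$. It is at most $\ell$. We use the following terms for samples in live cells.

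- A sample is a *flood* if its class exceeds its level.
- An *overflow* occurs if the samples that are not floods place more than $k_0$ flags on outsiders in total.
- A sample is a *hit* if it disputes at least $n_0$ chosen arms. Let $X_t$ be the number of hits.

For a live cell $c=(b,j)$ with $j\ge1$ and $s(c)>\bar\tau_t$, let
$$w(c)=m^j\,\nu_t\{\theta:\theta\text{ has class }j\text{ in bin }b\}.$$
Set $w(c)=0$ for all other cells. Define
$$w=\sum_cw(c),\qquad \phi_t=1-e^{-2w/m}.$$
The quantity $\phi_t$ does not depend on the random draws of round $t$. The next lemma shows that hits outnumber flooded rounds by a factor of order $m$.

**Lemma 5.** We have $\nu_t(A_t)\le2\phi_t$. Moreover, under $\mathbb E_t^\Delta$:

(a) an overflow has probability at most $1/(24T)$;

(b) a flood occurs with probability at most $\phi_t$;

(c) $\mathbb E_t^\Delta[X_t]\ge m\phi_t/4$.

*Proof.* The outsiders counted in the definition of $A_t$ lie in at most ten bins, all of whose cells have scores above $\bar\tau_t$. Each $\theta\in A_t$ has class at least 1 in one of these bins. Thus $w\ge m\nu_t(A_t)$, and $\phi_t\ge1-e^{-2\nu_t(A_t)}\ge\nu_t(A_t)/2$.

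(a) A sample that is not a flood flags a binomial number $Y$ of outsiders, with mean less than $k_1$. Hence
$$\mathbb E\,e^{Y/k_1}\le\exp\big(k_1(e^{1/k_1}-1)\big)\le e^{e-1}<6.$$
The total number $S$ of such flags is compound Poisson, so $\mathbb E\,e^{S/k_1}\le\exp(100m^\ell)$. Since $m^\ell\le2^\ell d$, Markov's inequality gives
$$\Pr(S>k_0)\le\exp(100m^\ell-k_0/k_1)\le\frac1{24T}.$$
If one more sample that is not a flood is added, the same argument gives the bound $6/(24T)\le1/4$.

(b) A hypothesis of class $j$ in bin $b$ is a flood only at levels below $j$. These levels have total intensity factor at most $2m^{j-1}$, and their cells have scores strictly below $s(b,j)$. So for every $y\ge\bar\tau_t$, the number of floods in live cells with score at least $y$ is Poisson with mean at most
$$\frac2m\sum_{c':\,s(c')>y}w(c').\tag{4}$$
Taking $y=\bar\tau_t$ proves (b).

(c) We apply Lemma 2 to the samples, marked with their coins. Take a cell $c=(b,j)$ with $w(c)>0$, and add to it a sample of class $j$. Consider three events:

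1. no flood occurs in a live cell with score at least $s(c)$;
2. there is no overflow, counting the added sample;
3. the added sample flags at least $n_0$ outsiders.

The added sample flags a binomial number of outsiders with mean at least $k_1/L=2n_0$. By Chebyshev's inequality, event 3 fails with probability at most $2/n_0\le1/4$. Event 2 fails with probability at most $1/4$, as shown in (a). Event 1 concerns only floods, so it is independent of the other two, and (4) bounds its probability from below.

Suppose that all three events hold. Since $s(c)>\bar\tau_t$, an outsider with score at least $s(c)$ must be flagged from a live cell with score at least $s(c)$. By events 1 and 2, there are at most $k_0$ such outsiders. Hence at most $|\bar J_t|+k_0=k$ arms have score at least $s(c)$, and all of them are chosen. By event 3, the added sample is a hit.

Summing over the cells in decreasing order of score, we obtain
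$$\mathbb E_t^\Delta[X_t]\ge\frac12\sum_cw(c)\exp\Big(-\frac2m\sum_{s(c')>s(c)}w(c')\Big)\ge\frac12\int_0^we^{-2y/m}\,dy=\frac{m\phi_t}4.\qquad∎$$

**Lemma 6.** Suppose that $\Delta_t=\Delta$.

(a) $g_t(J_t)-g_t(I_t)\le10\Delta\,|I_t\setminus J_t|$.

(b) If no flagged arm is chosen, then $I_t=J_t$.

(c) If there is no flood and no overflow, then $|I_t\setminus J_t|\le k_0$.

(d) Under $\mathbb E_t^\Delta$, a wide arm is chosen with probability at least $\nu_t(A'_t)/2$.

*Proof.* Parts (a) and (b) hold because $g_t\le\hat r_t\le g_t+10\Delta$, with $\hat r_t=g_t$ on unflagged arms.

For (c), suppose that more than $k_0$ outsiders are chosen. Then some arm of $\bar J_t$ is not chosen, and every chosen outsider outranks it. Each of them is therefore flagged from a live cell, which requires a flood or an overflow. Since $I_t\setminus J_t$ consists of outsiders, (c) follows.

For (d), the number of level-0 samples that flag an arm with $g_t(i)>\tau_t-8\Delta$ is Poisson with mean at least $\nu_t(A'_t)$. So with probability at least $\nu_t(A'_t)/2$, some flagged arm has score above $\tau_t$. In that case a flagged arm is chosen, since otherwise (b) would make the smallest chosen score equal to $\tau_t$. Every flagged arm is wide. ∎

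We next show that many hits imply progress: either many new directions are learned, or much of $\nu_t$ is tested. Let
$$D_t=\{\theta:\theta\text{ disputes some resolved arm in round }t\}.$$

**Lemma 7.** There are random sets $Q_t\subseteq I_t$ with $\sum_t|Q_t|\le\Gamma$ such that, for every scale $\Delta$,
$$\mathbb E_t^\Delta[X_t]\le\frac1T+\mathbb E_t^\Delta\big[\,|Q_t|\log(NT)+40m^\ell\nu_t(D_t)\big].$$

*Proof.* Let $\rho=d/n_0$. Call an arm $i\in I_t$ *sharp* if $\|x_t(i)\|^2_{V_t^{-1}}\le\rho$. By (3), any $n_0$ chosen arms include a sharp one.

We maintain a matrix $G$, initially $G_0=\rho I$. After round $t$, as long as some sharp arm $i$ has $\|x_t(i)\|_{G^{-1}}>1$, we add $x_t(i)x_t(i)^\top$ to $G$ and put $i$ in $Q_t$. No arm is added twice in a round. Let $G_t$ be the resulting matrix.

Each addition at least doubles the determinant, and $\det G_T/\det G_0\le(1+k^2T)^d$ because $1/\rho\le k$. Therefore $\sum_t|Q_t|\le\Gamma$.

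Each vector $z$ added up to round $t$ satisfies $zz^\top\preceq\rho V_t$, so $G_t\preceq\rho(1+\Gamma)V_t$. Hence
$$\|x\|_{G_t^{-1}}\le1\quad\Longrightarrow\quad\sigma_t(x)^2\le4\beta^2\rho(1+\Gamma)\le\varepsilon^2.\tag{5}$$

For $Q\subseteq[N]$, let $G_Q=G_{t-1}+\sum_{i\in Q}x_t(i)x_t(i)^\top$. Let $D(Q)$ be the set of hypotheses that dispute some arm $i\in[N]$ with $\|x_t(i)\|_{G_Q^{-1}}\le1$. For fixed $Q$, this set does not depend on the random draws of round $t$. Every hit disputes a sharp arm and thus lies in $D(Q_t)$. By (5), $D(Q_t)\subseteq D_t$.

Let $Y(Q)$ be the number of samples in live cells that lie in $D(Q)$. For fixed $Q$, it is Poisson with mean $\lambda(Q)\le20m^\ell\nu_t(D(Q))$. Therefore
$$\mathbb E_t^\Delta\sum_{Q\subseteq[N]}\exp\Big(Y(Q)-(e-1)\lambda(Q)-|Q|\log(NT)\Big)=\Big(1+\frac1{NT}\Big)^N\le e^{1/T}.$$
Keep only the term $Q=Q_t$ and apply Jensen's inequality. The claim follows from $X_t\le Y(Q_t)$ and $(e-1)\lambda(Q_t)\le40m^\ell\nu_t(D_t)$. ∎

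### E. Proof of Theorem 3

#### 1) Counting the Costly Rounds

Call an arm *underrated at scale $\Delta$* if it is wide and $(\theta^*-u_t)^\top x_t(i)>4\Delta$. For each scale, we define three quantities.

- $a_\Delta$ is the number of rounds with at least $10k_1$ underrated outsiders satisfying $g_t(i)>\bar\tau_t-8\Delta$.
- $a'_\Delta$ is the number of rounds with an underrated arm satisfying $g_t(i)>\tau_t-8\Delta$.
- $\Phi_\Delta=\mathbb E\sum_t\phi_t$.

**Lemma 8.** For every scale $\Delta$,
$$\Delta\big(\Phi_\Delta+\mathbb E[a_\Delta]\big)=\tilde O(d^{1-1/\ell}),\qquad \mathbb E[a'_\Delta]=\tilde O(d^4).$$

*Proof.* We drop the subscript $\Delta$. Put $\Pi=\mathbb E\sum_t\nu_t(D_t)$ and $B=1+\Gamma\log(NT)=\tilde O(d)$. Lemma 5(c), Lemma 7 and (1) give
$$\Phi\le\frac{4M}m\big(B+40m^\ell\Pi\big).\tag{6}$$
Lemma 5 gives $\mathbb E\sum_t\nu_t(A_t)\le2\Phi$. Lemma 4, Lemma 6(d) and (1) give $\mathbb E\sum_t\nu_t(A'_t)\le2MT_0$.

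Now fix a realization in $\mathcal E$, and let
$$\Theta=\{\theta:|(\theta-\theta^*)^\top x_t(i)|\le\Delta\text{ for all }t\in[T],\ i\in[N]\}.$$
The argument below is pathwise, so adaptivity of the features does not affect it.

The set $\Theta-\theta^*$ is symmetric. By a union bound, its $W_1$-measure is at least $1-2NTe^{-\Lambda}\ge1/2$. With $v^2=\Delta^2/(2\Lambda)$, shifting the Gaussian gives
$$W_1(\Theta)=e^{-\|\theta^*\|_2^2/(2v^2)}\int_{\Theta-\theta^*}\cosh(z^\top\theta^*/v^2)\,W_1(dz)\ge e^{-2\Lambda/\Delta^2}.$$

For $\theta\in\Theta$ and a resolved arm $i$, Lemma 4(a) gives $(\theta-u_{t+1})^\top x_t(i)\le\Delta+\varepsilon\le2\Delta$. Thus $\Theta$ avoids every $Z_t$, and no reset occurs.

Every $\theta\in\Theta$ also disputes every underrated arm. Hence $\Theta\subseteq A_t$ in the rounds counted by $a$, and $\Theta\subseteq A'_t$ in those counted by $a'$. We use $\log(1+y)\ge y/2$ on $[0,2]$ for the lower bound and $\log(1+y)\le y$ for the upper bound:
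$$-\frac{2\Lambda}{\Delta^2}+\frac{\gamma a+\gamma'a'}2\le\log W_{T+1}(\mathbb R^d)\le\sum_t\big(\gamma\nu_t(A_t)+\gamma'\nu_t(A'_t)-\nu_t(Z_t)\big).$$

If $D_t\not\subseteq Z_t$, then some arm has $(u_{t+1}-u_t)^\top x_t(i)>\Delta$. By Lemma 4(b), this happens in at most $\Delta^{-2}$ rounds. Hence, on $\mathcal E$,
$$\sum_t\nu_t(D_t)+\frac{\gamma a+\gamma'a'}2\le\frac{2\Lambda+1}{\Delta^2}+\sum_t\big(\gamma\nu_t(A_t)+\gamma'\nu_t(A'_t)\big).$$
Outside $\mathcal E$, the left side is at most $2T$. Taking expectations and using Lemma 1, we get
$$\Pi+\frac{\gamma\,\mathbb E[a]+\gamma'\,\mathbb E[a']}2\le\frac{2\Lambda+1}{\Delta^2}+2\gamma\Phi+4.$$

By (6) and the choice of $\gamma$,
$$2\gamma\Phi\le\frac{B}{80m^\ell}+\frac\Pi2.$$
Since $m^\ell=2^\ell d\Delta^2$, each of $\Pi$, $\gamma\mathbb E[a]$ and $\gamma'\mathbb E[a']$ is $\tilde O(\Delta^{-2})$. Consequently, $\mathbb E[a]=\tilde O(d/m)$, and (6) gives $\Phi=\tilde O(d/m)$. The first claim follows because $\ell\ge2$ and $\Delta\le1$ imply
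$$\frac{\Delta d}m=\frac12\Delta^{1-2/\ell}d^{1-1/\ell}\le d^{1-1/\ell}.$$
The second follows from $T_0=\tilde O(d^3)$ and $\Delta^{-2}\le d$. ∎

#### 2) Bounding $R^{est}$ and $R^{alg}$

We always have $\mathrm{err}_t(I_t)\le5k$. By Lemmas 1 and 4(c),
$$\mathbb E[R^{est}]\le\mathbb E\sum_t\mathrm{err}_t(I_t)=\tilde O(d\sqrt{kT}+k\sqrt d).\tag{7}$$

For $R^{alg}$, rounds with $\Delta_t=0$ cost nothing. By Lemma 6(a), a round with a flood or an overflow costs at most $10\Delta_tk$. By Lemma 6(a)–(c), any other round costs at most $10k_0$, and costs nothing unless a wide arm is chosen. Lemmas 4, 5 and 8 therefore give
$$\mathbb E[R^{alg}]\le10k\sum_{\Delta\in\mathcal D}\Delta\Phi_\Delta+\frac{10k}{24}+10k_0T_0=\tilde O(kd^{1-1/\ell}).\tag{8}$$

#### 3) Bounding $R^{opt}$

We work on $\mathcal E$. The contribution of round $t$ is at most $\mathrm{err}_t(J_t)+U_t$, where
$$U_t=\mu_t(I_t^*\setminus J_t)-g_t(J_t\setminus I_t^*).$$
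The two sets here have the same size. Call the round *deceptive* if some arm $i\notin J_t$ has $\mu_t(i)>\tau_t$. In all other rounds, $U_t\le0$.

Consider any arm $i\notin J_t$ with $\mu_t(i)>\tau_t$. Then $\mu_t(i)>g_t(i)$. By Lemma 4(a), the arm is wide and $4\varepsilon<(\theta^*-u_t)^\top x_t(i)\le2$. Assign to it the scale $\Delta\in\mathcal D$ with
$$4\Delta<(\theta^*-u_t)^\top x_t(i)\le8\Delta.$$
The arm is underrated at this scale, and
$$g_t(i)\ge\mu_t(i)-8\Delta.\tag{9}$$
In particular $g_t(i)>\tau_t-8\Delta$, so there are at most $\sum_\Delta a'_\Delta$ deceptive rounds.

All but $k_0$ arms of $J_t$ have base score at least $\bar\tau_t$, and base scores differ by at most 5. Hence
$$U_t\le5k_0+\sum_{i\in I_t^*\setminus J_t}\max\{\mu_t(i)-\bar\tau_t,\,0\}.$$
Group the positive terms by their assigned scale $\Delta$. By (9), each is at most $8\Delta$ and comes from an underrated outsider with $g_t(i)>\bar\tau_t-8\Delta$.

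A group with at least $10k_1$ terms contributes at most $8\Delta k$, and the round is then counted by $a_\Delta$. The smaller groups together contribute at most $\sum_\Delta80\Delta k_1\le160k_1\le k_0$. Thus, on $\mathcal E$,
$$R^{opt}\le\sum_t\mathrm{err}_t(J_t)+6k_0\sum_\Delta a'_\Delta+8k\sum_\Delta\Delta\,a_\Delta.$$

Outside $\mathcal E$, we have $R^{opt}\le2kT$. Since $I_t=J_t$ when $\Delta_t=0$, (1) gives $\mathbb E[\mathrm{err}_t(J_t)]\le M\,\mathbb E[\mathrm{err}_t(I_t)]$. Using (7), Lemma 8 and $k_0\le k/d^4$, we conclude that
$$\mathbb E[R^{opt}]=\tilde O\big(d\sqrt{kT}+k\sqrt d+kd^{1-1/\ell}\big).\tag{10}$$

Since $\sqrt d\le d^{1-1/\ell}$, adding (7), (8) and (10) proves Theorem 3. ∎
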